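# CENTERING SEMIDEFINITE PROGRAMS WITH AN UNKNOWN BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of approximating the analytic center with parameter $\widehat\mu$ of a semidefinite program of order $n$, starting from a primal-dual strictly feasible pair $(\widehat X,\widehat S)$. Let $\mu_0=\widehat X\bullet\widehat S/n$, $\rho=\mu_0/\lambda_{\min}(\widehat X\widehat S)$ and $K=1+\log\rho+|\log(\mu_0/\widehat\mu)|$. Chua's target-following bound for this problem is $O(\sqrt n\,K)$ iterations. We give a deterministic algorithm, in exact real arithmetic with spectral decompositions, that takes
$$O\big(\min\{\sqrt n,\ \nu^2\log^7 n\}\,K\big)$$
iterations, each of the usual cost. Here $\nu$ is the parameter of any self-concordant barrier for the dual feasible region. The algorithm is given neither the barrier nor $\nu$, and the barrier need not be computable. When $\nu$ is polylogarithmic in $n$, so is the number of iterations per digit of accuracy, whatever linear matrix inequality describes the region. The worst-case bound over all feasible regions is unchanged.

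2020 *Mathematics Subject Classification.* 90C22; 90C25; 90C51.

*Key words and phrases.* Semidefinite programming; Analytic centers; Target-following algorithm; Optimal barrier parameter; Adaptive weights; One-sided search directions.

**Contents**

1. Introduction
2. Target-following framework
3. Consequences of the existence of a barrier
4. One-sided search directions
5. Finding analytic centers
6. Conclusion

## 1. Introduction

Target-following methods go back to Mizuno [13] and to Jansen, Roos, Terlaky and Vial [9]. Chua [5] carried them over to semidefinite programming (SDP), and later to symmetric cones [6]. The main result of [5], its Theorem 7, bounds the number of iterations needed to pass from a strictly feasible pair $(\widehat X,\widehat S)$ to an approximate analytic center with parameter $\widehat\mu$ by
$$O\big(\sqrt n\,(\log\rho+|\log(\mu_0/\widehat\mu)|)\big),\qquad \mu_0=\frac{\widehat X\bullet\widehat S}{n},\quad \rho=\frac{\mu_0}{\lambda_{\min}(\widehat X\widehat S)}. \tag{1.1}$$

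The number $n$ in (1.1) is the parameter of the log-determinant barrier, and later bounds for SDP use other barriers. With $m$ linear constraints, the hybrid volumetric barrier [16] leads to the factor $(mn)^{1/4}$ when $m\le n$. Song and Zhang [19] recently extended the barrier of Lee and Sidford [11] to SDP. Their barrier has parameter $O(m\log^2(2mn))$. Up to logarithms, the best general factor that we know of is therefore $\sqrt{\min\{m,n\}}$.

The dual feasible region may admit a barrier whose parameter $\nu$ is far smaller than both $m$ and $n$. One may always take $\nu\le\min\{m,n\}$ [12], and in addition:

- $\nu\le 2k$ if the region can be cut out by $k$ second-order cone constraints;
- $\nu\le k+1$ if it is a section of the spectral-norm ball of $k$-by-$N$ matrices [16];
- $\nu\le k$ if it is a section of a homogeneous cone of rank $k$ [8].

SDP representations of the last kind of region were the original motivation for the weighted centers in [5]. The number $\nu$ depends on the region alone, so it is unaffected by the choice of representation and by redundant constraints.

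The classical theory [16] profits from a small $\nu$ only when the barrier can be evaluated, and the barrier need not be visible in the data. For instance, it is NP-hard to decide whether a linear matrix inequality is redundant over the unit ball [3].

We show that the existence of the barrier is enough. The factor $\sqrt n$ in (1.1) can be replaced by $\min\{\sqrt n,\nu^2\log^7n\}$, using an algorithm that works only with the given matrices. The algorithm returns the usual analytic center, although this center depends on the whole representation. To our knowledge, no earlier iteration bound for general SDP is polynomial in the parameter of an unknown barrier and polylogarithmic in $m$ and $n$.

The gain over (1.1) is a power of $n$ when $\nu\le n^{1/4-c}$ for a constant $c>0$. The new bound is also below that of [19] when $\nu^2\log^6n=o(\sqrt m)$. For large $\nu$ we only recover the factor $\sqrt n$. If a $\nu$-barrier is explicitly available, the classical factor $\sqrt\nu$ is better than ours.

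### 1.1. Organization of material

In section 2 we reduce the centering problem to a sequence of recentering problems, each of which can be solved by $O(\sqrt n)$ short steps. The targets lie on an auxiliary path of the kind used by Nesterov and Nemirovski [16, 17]. This section does not rely on [5, Theorem 7].

Section 3 draws two conclusions from the existence of a $\nu$-barrier. First, the barrier decreases along any step that enlarges the slack matrix by a constant factor in some direction and shrinks it by at most a small multiple of $1/\nu$ in every direction. Second, the scaled constraint space satisfies a cotype inequality, which we prove by a martingale argument in the manner of Pisier [18]. Together with matrix multiplicative weights [1] and the dyadic decomposition of Rademacher and Menshov, this inequality lets us learn a Euclidean norm that controls all steps the algorithm actually takes.

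In section 4 we compute a search direction that either reduces the optimality gap or decreases the unknown barrier. The computation adapts the ball-oracle acceleration of Carmon et al. [4], which builds on Monteiro and Svaiter [14], to a norm that changes during the run. The local Newton steps use the stability of the Hessian as in [2, 7].

Section 5 combines these results into the main theorem.

### 1.2. Notations and conventions

The space $\mathbb S^n$ of symmetric matrices of order $n\ge2$ carries the inner product $U\bullet V=\operatorname{tr}UV$, the Frobenius norm $\|\cdot\|_F$ and the spectral norm $\|\cdot\|$. The cone of positive definite matrices is $\mathbb S^n_{++}$. The Cholesky factor of $S\in\mathbb S^n_{++}$ is $L_S$. The vector of eigenvalues of a matrix $Z$ is $\lambda(Z)$. Logarithms are natural unless a base is shown.

Computations are in exact real arithmetic, with square roots, exponentials, logarithms and spectral decompositions. An *iteration* consists of a bounded number of the following operations:

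- decompositions of matrices of order $n$;
- congruence transformations of the $m$ constraint matrices;
- forming and solving a positive definite linear system of order $m$.

Apart from the decompositions, an iteration takes $O(mn^3+m^2n^2+m^3)$ operations, as a standard interior-point iteration does.

Let $\Omega$ be a relatively open convex set and $\nu\ge1$. A *$\nu$-barrier* for $\Omega$ is a convex $C^3$ function $F$ that tends to infinity at the relative boundary and satisfies $|F'''[U,U,U]|\le2F''[U,U]^{3/2}$ and $F'[U]^2\le\nu F''[U,U]$. We use two standard properties [15, Chapter 4]. For $S\in\Omega$ and $U$ parallel to $\Omega$,
$$S+tU\notin\Omega\ \Longrightarrow\ F''(S)[U,U]\ge t^{-2}, \tag{1.2}$$
$$S+U\in\operatorname{cl}\Omega\ \Longrightarrow\ F'(S)[U]\le\nu. \tag{1.3}$$
Integrating (1.3) gives, for $S+U\in\operatorname{cl}\Omega$ and $0\le t<1$,
$$F(S+tU)\le F(S)-\nu\log(1-t). \tag{1.4}$$

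## 2. Target-Following Framework

We consider the primal-dual pair
$$\inf\{C\bullet X:\ A_k\bullet X=b_k\ (1\le k\le m),\ X\succeq0\},\qquad \sup\Big\{b^Ty:\ \sum_{k=1}^m y_kA_k+S=C,\ S\succeq0\Big\},$$
where $A_1,\dots,A_m\in\mathbb S^n$ are linearly independent. A strictly feasible pair $(\widehat X,\widehat S)$ and a number $\widehat\mu>0$ are given. We put
$$\mathcal L=\operatorname{span}\{A_1,\dots,A_m\},\qquad \Omega=(C+\mathcal L)\cap\mathbb S^n_{++},\qquad K=1+\log\rho+|\log(\mu_0/\widehat\mu)|.$$

### 2.1. Proximity measure

A *target* is a matrix $P\succ0$. Unlike the targets in [5], it prescribes a linear objective rather than a system of weights. Its *center* $S_P$ is the unique minimizer over $\Omega$ of
$$f_P(S)=P\bullet S-\log\det S.$$
The center is characterized by $S_P^{-1}-P\in\mathcal L^\perp$. The analytic center that we seek is $(\widehat\mu S_P^{-1},S_P)$ for $P=\widehat X/\widehat\mu$.

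For $S\in\Omega$, let $\mathcal H_S=L_S^{-1}\mathcal LL_S^{-T}$, and let $\Pi_S$ be the orthogonal projection onto $\mathcal H_S$. For $H\in\mathcal H_S$ write $S[H]=L_S(I+H)L_S^T$. Define
$$E=E(S;P)=\Pi_S(L_S^TPL_S-I),\qquad d(S;P)=\|E\|_F,\qquad \Delta(S;P)=f_P(S)-f_P(S_P).$$
Thus $d$ is the Newton decrement, and the Newton step leads to $S[-E]$. We have
$$f_P(S[H])-f_P(S)=E\bullet H+\operatorname{tr}H-\log\det(I+H). \tag{2.1}$$
Since $x-\log(1+x)\le x^2$ for $x\ge-\frac12$, it follows that
$$f_P(S[H])-f_P(S)\le E\bullet H+\|H\|_F^2\qquad(H\succeq-\tfrac12I). \tag{2.2}$$
Taking $H$ to be a multiple of $-E$ gives
$$\Delta(S;P)\ge\tfrac14\min\{d(S;P),1\}^2. \tag{2.3}$$
If $d=d(S;P)<1$, the standard estimates for Newton's method [15, Section 4.1] state that $S[-E]\in\Omega$ and
$$\|L_S^{-1}S_PL_S^{-T}-I\|\le\frac d{1-d},\qquad d(S[-E];P)\le\Big(\frac d{1-d}\Big)^2. \tag{2.4}$$

Finally, let $\Theta(S,S')=S^{-1}\bullet S'+S'^{-1}\bullet S-2n\ge0$. With $u=\lambda(S_P^{-1}S)$, the characterization of centers yields
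$$\Delta(S;P)=\sum_i(u_i-1-\log u_i)\le\Theta(S,S_P), \tag{2.5}$$
$$\Theta(S_P,S_{P'})=(P-P')\bullet(S_{P'}-S_P). \tag{2.6}$$

### 2.2. Choice of targets

We call two targets $P,P'$ *adjacent* if $\Theta(S_P,S_{P'})\le3n$.

**Lemma 1.** *There is an explicit sequence of targets $P_0,\dots,P_J$ with $J=O(K)$, $S_{P_0}=\widehat S$ and $P_J=\widehat X/\widehat\mu$, in which consecutive targets are adjacent.*

*Proof.* Let $\overline X=\widehat X/\mu_0$ and $k=\lceil\log_2\rho\rceil$. Then $\overline X\bullet\widehat S=n$ and $\overline X\succeq2^{-k}\widehat S^{-1}$. The sequence begins with
$$\widehat S^{-1},\quad \overline X+\widehat S^{-1},\quad \overline X+2^{-1}\widehat S^{-1},\quad\dots,\quad \overline X+2^{-k}\widehat S^{-1},\quad \overline X.$$
It then reaches $\widehat X/\widehat\mu$ through $\lceil|\log_2(\mu_0/\widehat\mu)|\rceil$ multiplications by scalars in $[\frac12,2]$.

For the first pair, (2.6) gives $\Theta\le\overline X\bullet\widehat S=n$.

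Each displayed target $P$ satisfies $P\bullet\widehat S\le2n$. From $(S_P^{-1}-P)\bullet(S_P-\widehat S)=0$ we get $P\bullet S_P\le n+P\bullet\widehat S\le3n$. Every displayed pair $P,P'$ after the first satisfies $0\preceq P-P'\preceq P'$. Hence (2.6) gives $\Theta\le P'\bullet S_{P'}\le3n$.

If $P'=\gamma P$ with $\gamma\in[1,2]$, then (2.6) gives $\Theta=(\gamma-1)S_P^{-1}\bullet(S_P-S_{P'})\le n$. The case $\gamma\in[\frac12,1]$ follows by symmetry. □

Given adjacent targets $P,P'$ and $S_0\in\Omega$ with $d(S_0;P)\le\frac14$, the *recentering problem* is to find $S\in\Omega$ with $d(S;P')\le\frac14$.

**Algorithm 1.** (Target-following framework)

*Given $(\widehat X,\widehat S)$, $\widehat\mu$ and $\beta\in(0,1)$.*

1. Set $S=\widehat S$.
2. For $j=1,\dots,J$, replace $S$ by a solution of the recentering problem for $P_{j-1},P_j$.
3. Take Newton steps until $d(S;P_J)\le\beta$.
4. Output $S$ and $X=\widehat\mu L_S^{-T}(I+E(S;P_J))L_S^{-1}$.

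All quantities in a recentering problem are polynomially bounded, whatever the value of $\rho$.

**Lemma 2.** *In a recentering problem, $\Delta(S_0;P')\le6n$. Moreover, every $S\in\Omega$ with $f_{P'}(S)\le f_{P'}(S_0)$ satisfies $d(S;P')\le15n$ and $S\preceq112n^2S_0$.*

*Proof.* By (2.4), $\frac23S_0\preceq S_P\preceq\frac43S_0$. Adjacency then gives
$$S_{P'}^{-1}\bullet S_0+S_0^{-1}\bullet S_{P'}\le\tfrac32\cdot5n\le8n.$$
Hence $S_{P'}\preceq8nS_0$, and $\Delta(S_0;P')\le6n$ by (2.5).

Let $u=\lambda(S_{P'}^{-1}S)$. Since $u_i-1-\log u_i\ge u_i/2-\log2$, (2.5) gives $\sum u_i\le14n$. Thus $S\preceq14nS_{P'}\preceq112n^2S_0$. Also $E(S;P')=\Pi_S(L_S^TS_{P'}^{-1}L_S-I)$, whose norm is at most $14n+\sqrt n$. □

### 2.3. Short steps

The next lemma is a discrete form of a length estimate of the kind found in [17].

**Lemma 3.** *Every recentering problem can be solved in $O(\sqrt n)$ iterations.*

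*Proof.* Let $D=P'-P$, $P(t)=P+tD$ and
$$\|D\|_S=\|\Pi_S(L_S^TDL_S)\|_F=\max\{D\bullet U:\ U\in\mathcal L,\ \|L_S^{-1}UL_S^{-T}\|_F\le1\}.$$
One Newton step gives $d(S;P(0))\le\frac19$. We then repeatedly increase $t$ by $\min\{1-t,\,1/(8\|D\|_S)\}$ and take a Newton step for the new target. The increase leaves the decrement at most $\frac19+\frac18<\frac14$, and the Newton step returns it to at most $\frac19$.

Let $t_i$ be the successive values of $t$, let $S_i=S_{P(t_i)}$, and let $N$ be the number of increases other than the last. By (2.4), the iterate $S$ at $t_i$ satisfies $S_i\succeq\frac78S$, so $\|D\|_{S_i}\ge\frac78\|D\|_S$. For each of the $N$ increases,
$$d(S_i;P(t_{i+1}))=(t_{i+1}-t_i)\|D\|_{S_i}\ge\tfrac1{10}.$$
Therefore $\Theta(S_i,S_{i+1})\ge\frac1{400}$ by (2.3) and (2.5). The Cauchy–Schwarz inequality and (2.6) now give
$$\frac{N^2}{400}\le\sum_i\frac{\Theta(S_i,S_{i+1})}{t_{i+1}-t_i}=\sum_iD\bullet(S_i-S_{i+1})=\Theta(S_P,S_{P'})\le3n.\qquad\square$$

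## 3. Consequences of the Existence of a Barrier

In sections 3 and 4 we fix $S\in\Omega$ and a number $\nu\in[1,2n]$, and we write $\mathcal H=\mathcal H_S$. For now $\nu$ is an input of the algorithms. The need to know it is removed in section 5.

### 3.1. Two inequalities

**Lemma 4.** *Let $F$ be a $\nu$-barrier for $\Omega$, and let $H\in\mathcal H$ satisfy $H\succeq-\frac1{72\nu}I$. Then $F(S[H])\le F(S)+\frac1{36}$. If moreover $\lambda_{\max}(H)\ge\frac18$, then $F(S[H])\le F(S)-\frac1{18}$.*

*Proof.* Let $\varphi(t)=F(S[tH])$. Since $S[72\nu H]\in\operatorname{cl}\Omega$, (1.3) gives $\varphi'(36\nu)\le\frac1{36}$. The first claim follows because $\varphi'$ is nondecreasing.

In the second case $S[-8H]\notin\Omega$, so $\varphi''(t)\ge(t+8)^{-2}$ by (1.2). For $t\in[0,1]$, integration over $[t,36\nu]$ gives
$$\varphi'(t)\le\frac1{36}-\frac1{t+8}+\frac1{36\nu+8}\le-\frac1{18}.\qquad\square$$

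For the second inequality we quote two facts. Let $\epsilon_1,\dots,\epsilon_t$ be independent uniform signs, let $U_j\in\mathbb S^n$, and put $N_k=\sum_{j\le k}\epsilon_jU_j$ and $v=\|\sum_{j\le t}U_j^2\|$. For $x>0$,
$$\Pr\Big[\max_{k\le t}\|N_k\|>x\Big]\le2\Pr[\|N_t\|>x]\le4n\,e^{-x^2/(2v)}. \tag{3.1}$$
The first inequality is Lévy's [10, Proposition 2.3], and the second is Tropp's bound for matrix Rademacher series [21, Theorem 4.1]. Set
$$r=200\,\nu\log(8n).$$

**Lemma 5.** *If $\Omega$ has a $\nu$-barrier and $U_1,\dots,U_t\in\mathcal H$ have spectral norm one, then $t\le r\,\|\sum_jU_j^2\|$.*

*Proof.* Let $F$ be the barrier and put $\Phi(H)=F(S[H])-F(S)$. Suppose $\|H\|\le\frac12$. Then $\Phi(H)\le\nu\log2$ by (1.4). Moreover, one of the matrices $I+H\pm\frac32U_j$ is not positive definite, so $\Phi''(H)[U_j,U_j]\ge\frac49$ by (1.2).

Let $x=\sqrt{2v\log(8n)}$ and $a=1/(4x)$. As $v\ge1$, we have $a\le\frac18$. Stop the martingale $aN_k$ the first time its spectral norm exceeds $\frac14$. The stopped martingale always has norm at most $\frac38$. By (3.1), with probability at least $\frac12$ it is never stopped.

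By Taylor's formula, each step taken raises the conditional expectation of $\Phi$ by at least $\frac29a^2$. Hence $\frac t2\cdot\frac29a^2\le\nu\log2$, that is,
$$t\le288(\log2)\,\nu v\log(8n)\le rv.\qquad\square$$

### 3.2. Adaptive weights

We maintain a *weight* $W\succ0$ and the Euclidean norm $|U|=(W\bullet U^2)^{1/2}$ on $\mathcal H$. A matrix $U\in\mathcal H$ is a *violation* if $\|U\|>|U|$. We do not try to exclude all violations. The weight is updated only when the algorithm meets one.

Put
$$T=2r\log n,\qquad \ell=\lfloor\log_2T\rfloor+2,\qquad \tau=4r\ell(1+\ell\log n)=O(\nu\log^4n).$$
Let $U_1,\dots,U_t$ be the violations met so far, scaled to spectral norm one. For $0\le i\le t$ define
$$B_i=\sum_{j\le i}U_j^2,\qquad z_i=\operatorname{tr}e^{B_i},\qquad R_i=z_i^{-1/2}e^{B_i/2}.$$
For $i\ge1$, let $i^-$ be $i$ minus the largest power of two dividing $i$. The weight after $t$ updates is
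$$W_t=4r\ell\Big(R_0^2+\sum_{i=1}^t(R_i-R_{i^-})^2\Big). \tag{3.2}$$
The matrices $R_t^2$ are the usual matrix multiplicative weights. They need not increase with $t$, whereas the matrices $W_t$ do. Section 4 needs this monotonicity.

**Lemma 6.** *An update never decreases the norm $|\cdot|$. As long as there have been at most $T$ updates,*
$$n^{-1}\|U\|_F^2\le|U|^2\le\tau\|U\|^2\qquad(U\in\mathcal H). \tag{3.3}$$
*If $\Omega$ has a $\nu$-barrier, then there are never more than $T$ updates.*

*Proof.* Monotonicity and the first inequality follow from (3.2) and $R_0^2=I/n$.

Let $t\le T$. Following the chain $t,t^-,(t^-)^-,\dots,0$ writes $R_t$ as the sum of $R_0$ and at most $\ell-1$ of the differences in (3.2). By the Cauchy–Schwarz inequality,
$$4r\|R_tU\|_F^2\le W_t\bullet U^2.$$
A further violation $U_{t+1}$ therefore has $\|R_tU_{t+1}\|_F^2<1/(4r)$. We now use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$, together with $e^B\preceq I+2B$ for $0\preceq B\preceq I$. These give
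$$z_{t+1}\le z_t\big(1+2\|R_tU_{t+1}\|_F^2\big)\le z_te^{1/(2r)}. \tag{3.4}$$

For $i\le j$ we have $B_i\preceq B_j$. The Golden–Thompson inequality then gives
$$\operatorname{tr}e^{B_i/2}e^{B_j/2}\ge\operatorname{tr}e^{(B_i+B_j)/2}\ge z_i.$$
Consequently
$$\|R_j-R_i\|_F^2\le2-2\sqrt{z_i/z_j}\le\log z_j-\log z_i.$$
The intervals $(i^-,i]$ with $i\le t$ have fewer than $\ell$ different lengths, and those of equal length are disjoint. By (3.4),
$$\sum_{i\le t}\|R_i-R_{i^-}\|_F^2\le\ell\log(z_t/z_0)\le\ell\log n.$$
Thus $\operatorname{tr}W_t\le\tau$, which proves (3.3).

Suppose now that $\Omega$ has a $\nu$-barrier and that a $t$-th update occurs with $t-1\le T$. Lemma 5 and (3.4) give
$$t\le r\|B_t\|\le r\log z_t\le r\log n+t/2.$$
Hence $t\le T$, and the last claim follows by induction. □

## 4. One-Sided Search Directions

In this section we also fix a target $P$, and we abbreviate $f=f_P$, $E=E(S;P)$ and $\Delta=\Delta(S;P)$. We assume
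$$\tfrac14<\|E\|_F\le15n. \tag{4.1}$$
By (2.3), $\Delta>\frac1{64}$. Gradients are taken within $\mathcal H$.

### 4.1. The model function

Put
$$s=\frac1{144\nu},\qquad \Gamma=\|E\|_F^2,\qquad p=\log\frac{256n\Gamma}s,\qquad \eta=\frac s{4p},\qquad M=2+\frac{\Gamma p^2}{s^2}.$$
Then $1<p=O(\log n)$ and $M=n^{O(1)}$. To the quadratic bound (2.2) we add a penalty on negative eigenvalues:
$$g(H)=E\bullet H+\|H\|_F^2+\psi(H),\qquad \psi(H)=\Gamma\log\Big(1+\operatorname{tr}e^{-p(2I+H/s)}\Big).$$
The penalty is positive, and
$$H\succeq-sI\ \Longrightarrow\ \psi(H)\le\Gamma ne^{-p}=s/256. \tag{4.2}$$
In an eigenbasis of $H$, the Hessian of $\psi$ is an entrywise scaling by divided differences plus a term of rank one. So the gradient and Hessian of $g$ can be formed in one iteration.

We use Stahl's theorem [20], formerly the BMV conjecture. It states that for symmetric $A$ and $B\succeq0$ there is a positive measure $\omega$ on $[\lambda_{\min}(B),\lambda_{\max}(B)]$ with $\operatorname{tr}e^{A-tB}=\int e^{-tx}\,d\omega(x)$. Adding a multiple of $I$ to $B$ shows that this holds for every symmetric $B$. By analyticity it holds for all real $t$.

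**Lemma 7.** *For all $Z,U\in\mathcal H$,*
$$|\psi'(Z)[U]|\le\frac{\Gamma p}s\|U\|,\qquad 2\|U\|_F^2\le g''(Z)[U,U]\le M\|U\|_F^2.$$
*If $\|U\|\le2\eta$, then*
$$\tfrac13g''(Z)[U,U]\le g(Z+U)-g(Z)-\nabla g(Z)\bullet U\le g''(Z)[U,U]. \tag{4.3}$$

*Proof.* Let $c=p\|U\|/s$. By Stahl's theorem, $t\mapsto\psi(Z+tU)/\Gamma$ is the logarithm of the Laplace transform of a positive measure on $[-c,c]$. The term $1$ contributes an atom at the origin.

Up to sign, the first three derivatives of this function are the mean, the variance and the third central moment of a probability measure on $[-c,c]$. The mean has absolute value at most $c$, and the variance lies in $[0,c^2]$. This gives the first two claims.

The third central moment has absolute value at most $2c$ times the variance. If $\|U\|\le2\eta$, then $2c\le1$, so $\varphi(t)=g(Z+tU)$ satisfies $|\varphi'''|\le\varphi''$. Thus $e^{-t}\varphi''(0)\le\varphi''(t)\le e^t\varphi''(0)$ for $t\ge0$. Integrating against $1-t$ over $[0,1]$ gives (4.3), as $1/e\ge\frac13$ and $e-2\le1$. □

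Let $\mathcal U=\{Z\in\mathcal H:\|Z\|\le1\}$ and $H_0=-sE/\|E\|_F$.

**Lemma 8.**

(a) *$g\ge-\Gamma/4$ on $\mathcal H$, and $g(H_0)<0$.*

(b) *If $g(H)\le0$, then $H\succeq-2sI$, and $f(S[tH])-f(S)\le t\,g(H)$ for $t\in[0,1]$.*

(c) *If $\|H\|\le\frac18$ and $g(H)\le\min_{\mathcal U}g+s/256$, then $g(H)\le-s\Delta/2$.*

*Proof.* (a) We have $E\bullet H+\|H\|_F^2\ge-\Gamma/4$ for all $H$. By (4.1) and (4.2), $g(H_0)\le-s/4+s^2+s/256<0$.

(b) If $g(H)\le0$, then $\psi(H)\le\Gamma/4<\Gamma\log2$. This forces $2I+H/s\succ0$. The second claim follows from (2.2) and $\psi\ge0$.

(c) Let $H^*$ minimize $g$ over $\mathcal U$. Strong convexity gives
$$\|H-H^*\|_F^2\le g(H)-g(H^*)\le\tfrac1{64}.$$
So $\|H^*\|\le\frac14$, and hence $\nabla g(H^*)=0$. It follows that $H^*$ also minimizes the convex function obtained from $g$ by linearizing $\|\cdot\|_F^2$ at $H^*$. That is,
$$g(H^*)\le E\bullet U+2H^*\bullet U-\|H^*\|_F^2+\psi(U)\qquad(U\in\mathcal H). \tag{4.4}$$

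Write $S_P=S[U^*]$, and let $x_i>-1$ be the eigenvalues of $U^*$. Let $h_i\in[-\frac14,\frac14]$ be the diagonal entries of $H^*$ in a corresponding orthonormal eigenbasis. For $U=sU^*$,
$$2H^*\bullet U-\|H^*\|_F^2\le\sum_i(2sh_ix_i-h_i^2)\le\sum_i\min\{s^2x_i^2,\ \tfrac12s|x_i|\}\le s\sum_i\big(x_i-\log(1+x_i)\big).$$
The last step uses $s\le\frac18$ and the fact that $x-\log(1+x)$ is at least $x^2/8$ on $(-1,3]$ and at least $x/2$ on $[3,\infty)$.

Now (4.4), (2.1) and (4.2) give $g(H^*)\le-s\Delta+s/256$. Since $\Delta>\frac1{64}$,
$$g(H)\le-s\Delta+s/128\le-s\Delta/2.\qquad\square$$

### 4.2. Local minimization

Let $|\cdot|$ be the current norm of section 3.2, and let $|\cdot|_*$ be its dual norm on $\mathcal H$. Whenever a $(\lfloor T\rfloor+1)$-st update of the weight is called for, the whole computation is *abandoned*. Thus (3.3) always holds.

The following procedure approximately minimizes $g$ over the ball $\mathcal B=\{Z\in\mathcal H:|Z-Y|\le\eta\}$, unless it meets a violation first.

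**Algorithm 2.** (Local minimization)

*Given $Y\in\mathcal H$ and $\varepsilon\in(0,M]$.* Set $Z=Y$ and $\zeta=\varepsilon^2/(8Mn)$. Repeat the following.

1. Let $\xi=\nabla g(Z)$. Return $(Z,\xi)$ if
$$\xi\bullet(Y-Z)\ge\eta|\xi|_*-\varepsilon. \tag{4.5}$$
2. Let $\chi(Z')=\xi\bullet(Z'-Z)+g''(Z)[Z'-Z,Z'-Z]$. Find $Z_+\in\mathcal B$ with $\chi(Z_+)\le\min_{\mathcal B}\chi+\zeta$.
3. If $\|Z_+-Y\|>\eta$, update the weight with the violation $Z_+-Y$ and return "interrupted". Otherwise set $Z\leftarrow Z_+$.

**Lemma 9.** *If $\|Y\|_F$ and $1/\varepsilon$ are $n^{O(1)}$, then Algorithm 2 returns after $O(\log^2n)$ iterations.*

*Proof.* We first bound the number of passes through the loop. By (3.3), $\mathcal B$ has Frobenius diameter at most $2\eta\sqrt n\le\sqrt n$. Write $\chi^*=\min_{\mathcal B}\chi$.

If (4.5) fails, some $Z'\in\mathcal B$ has $\xi\bullet(Z'-Z)<-\varepsilon$. Moving the fraction $\varepsilon/(2Mn)$ of the way from $Z$ to $Z'$ shows that $\chi^*\le-2\zeta$. Hence
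$$\chi(Z_+)\le\min\{\chi^*/2,\,-\zeta\}. \tag{4.6}$$

All accepted points lie in $\mathcal B'=\{Z'\in\mathcal B:\|Z'-Y\|\le\eta\}$, and (4.3) applies to the difference of any two points of $\mathcal B'$. Let $Z^\circ$ minimize $g$ over $\mathcal B'$, and let $\gamma(Z)=g(Z)-g(Z^\circ)\ge0$. The lower bound in (4.3) gives
$$\chi^*\le\chi\big(Z+\tfrac13(Z^\circ-Z)\big)\le-\gamma(Z)/3.$$
If $Z_+$ is accepted, the upper bound in (4.3) and (4.6) give
$$\gamma(Z_+)\le\min\{\tfrac56\gamma(Z),\ \gamma(Z)-\zeta\}.$$
By Lemma 7, $\gamma(Y)\le\sqrt n\,\|\nabla g(Y)\|_F=n^{O(1)}$. There are therefore $O(\log n)$ passes.

It remains to carry out step 2. For $\alpha\ge0$, the minimizer $Z(\alpha)$ of $\chi+\alpha|\cdot-Y|^2$ is found from one linear system of order $m$. If $Z(0)\in\mathcal B$, we are done. Otherwise $\chi^*$ is attained at $Z(\alpha^*)$, where $|Z(\alpha^*)-Y|=\eta$, and $Z(\alpha)\in\mathcal B$ exactly when $\alpha\ge\alpha^*$. Moreover,
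$$\alpha^*\le(\chi(Y)-\inf\chi)/\eta^2=n^{O(1)}.$$

Choose coordinates centered at $Y$ and orthonormal for $|\cdot|$ in which $\chi=\chi(Y)+\sum_i(a_iu_i^2-2c_iu_i)$, with $a_i>0$. The coordinates of $Z(\alpha)$ are $u_i=c_i/(a_i+\alpha)$. For $\alpha\ge\alpha^*$,
$$\frac d{d\alpha}\chi(Z(\alpha))=\sum_i\frac{2\alpha u_i^2}{a_i+\alpha}\le2\eta^2\le1.$$
So any $\alpha\in[\alpha^*,\alpha^*+\zeta]$ suffices, and bisection finds one in $O(\log n)$ iterations. □

### 4.3. Computing the search direction

Put
$$\theta=(\eta^2/\tau)^{1/3},\qquad \sigma=\eta/\theta.$$
Then $\theta\in(0,1)$ and $\tau/\sigma^2=1/\theta=O(\nu\log^2n)$.

**Algorithm 3.** (One-sided search direction)

*Given $S$, $P$ and $\nu$, with (4.1) satisfied.*

1. Start with the weight $W_0$. Set $H=H_0$ and $\delta=\Gamma/16$.
2. Begin a *stage*: let $h$ be the zero affine function on $\mathcal H$, and repeat the following.
   - (a) Let $V$ be the minimizer and $\phi$ the minimum value of $\frac12|\cdot|^2+h$. If $\phi>\tau/2$, go to step 3.
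   - (b) Run Algorithm 2 with $Y=(1-\theta)H+\theta V$ and $\varepsilon=\theta\delta$. If it is interrupted, go back to (a). Otherwise let $(Z,\xi)$ be its output.
   - (c) If $g(Z)\le g(H)-\theta\delta$, set $H\leftarrow Z$. In that case, output $H/(8\|H\|)$ and stop if $\|H\|>\frac18$, and go back to (a) if not.
   - (d) If $\xi=0$, go to step 3. Otherwise let $a(\cdot)=g(Z)+\xi\bullet(\cdot-Z)$ and set
   $$h\leftarrow h+\sigma\,\frac{a-g(H)+2\delta}{|\xi|_*}.$$
3. If $\delta\le s/512$, output $H$ and stop. Otherwise halve $\delta$ and go to step 2, keeping $H$ and the weight.

**Lemma 10.** *Suppose that a stage begins with $\|H\|\le\frac18$ and $g(H)\le\min_{\mathcal U}g+4\delta$. Then it makes $O(1/\theta)$ uninterrupted calls to Algorithm 2. If it ends by going to step 3, then $g(H)\le\min_{\mathcal U}g+2\delta$.*

*Proof.* Each replacement of $H$ in (c) lowers $g(H)$ by at least $\theta\delta$, and $H$ stays in $\mathcal U$ unless the algorithm stops. So there are at most $4/\theta+1$ replacements.

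Consider a visit to (d). There $g(Z)>g(H)-\theta\delta$, and $a\le g$ by convexity. By (4.5),
$$a(Y)>g(H)-2\theta\delta+\eta|\xi|_*.$$
Since $\theta a(V)=a(Y)-(1-\theta)a(H)$ and $a(H)\le g(H)$, we obtain
$$a(V)>g(H)-2\delta+\sigma|\xi|_*. \tag{4.7}$$
If $\xi=0$, then $a$ is constant. In that case $g>g(H)-2\delta$ everywhere, as required.

If $\xi\ne0$, the affine function added to $h$ has a gradient of dual norm $\sigma$. By (4.7), its value at $V$ is at least $\sigma^2$. Before the addition, $\frac12|\cdot|^2+h=\phi+\frac12|\cdot-V|^2$. The addition therefore raises $\phi$ by at least
$$\min_{x\ge0}\big(\tfrac12x^2+\sigma^2-\sigma x\big)=\sigma^2/2.$$
Initially $\phi=0$, and by Lemma 6 an update of the weight cannot lower $\phi$. Hence there are at most $\tau/\sigma^2+1=1/\theta+1$ additions.

Each added function is nonpositive on the set $\{Z':g(Z')\le g(H)-2\delta\}$, and this set only shrinks when $H$ is replaced. So $h$ is always nonpositive on it. Suppose $\phi>\tau/2$. Every $Z'\in\mathcal U$ has $|Z'|^2\le\tau$ by (3.3), and hence $h(Z')>0$. Therefore $g(Z')>g(H)-2\delta$. □

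We can now state the result of this section.

**Theorem 1.** *Under (4.1), Algorithm 3 stops or is abandoned after $O(\nu\log^5n)$ iterations. It is not abandoned if $\Omega$ has a $\nu$-barrier. Its output $H\in\mathcal H$ satisfies $H\succeq-\frac1{72\nu}I$ and at least one of the following:*

(i) $\Delta(S[H];P)\le\big(1-\frac1{288\nu}\big)\Delta(S;P)$;

(ii) $\Delta(S[H];P)\le\Delta(S;P)$ *and* $\lambda_{\max}(H)=\frac18$.

*Proof.* By Lemma 8(a), the hypothesis of Lemma 10 holds in the first stage. By induction it holds in every stage. There are $O(\log n)$ stages, so there are $O(\nu\log^3n)$ uninterrupted calls to Algorithm 2. At most $T+1=O(\nu\log^2n)$ calls are interrupted.

We check the hypotheses of Algorithm 2 and Lemma 9. We always have $s/1024\le\delta\le\Gamma/16$, so $\varepsilon\le M$ and $1/\varepsilon=n^{O(1)}$. Dual norms never increase, so $|V|=|\nabla h|_*\le\sigma(1/\theta+1)$. By (3.3), $\|Y\|_F=n^{O(1)}$. Each call thus takes $O(\log^2n)$ iterations, which proves the iteration bound. The claim about abandonment is Lemma 6.

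Throughout the run $g(H)<0$. By Lemma 8(b), the output is at least $-2sI=-\frac1{72\nu}I$ and does not increase $f$. An output from step 2(c) has spectral norm $\frac18>2s$, so its largest eigenvalue is $\frac18$, and (ii) holds. An output from step 3 satisfies the hypothesis of Lemma 8(c), by Lemma 10. Parts (b) and (c) of Lemma 8 then give (i). □

## 5. Finding Analytic Centers

### 5.1. Recentering

We return to the recentering problem for adjacent targets $P,P'$.

**Algorithm 4.** (Recentering with one-sided search directions)

*Given $S_0$ with $d(S_0;P)\le\frac14$, and $\nu\in[1,2n]$.*

1. Set $S=S_0$.
2. While $d(S;P')>\frac14$, compute $H$ by Algorithm 3 for $(S,P',\nu)$ and set $S\leftarrow S[H]$.
3. Output $S$.

The value $f_{P'}(S)$ never increases. By Lemma 2, condition (4.1) therefore holds in every call, whether or not a $\nu$-barrier exists.

**Theorem 2.** *If $\Omega$ has a $\nu$-barrier, then Algorithm 4 solves the recentering problem with $O(\nu\log n)$ search directions and $O(\nu^2\log^6n)$ iterations.*

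*Proof.* Let $F$ be the barrier, and let $S$ be the iterate at any moment of the run. Let $N_1$ be the number of directions so far that satisfy (i) of Theorem 1, and let $N_2$ be the number of the others.

The gap $\Delta(\cdot\,;P')$ is at most $6n$ at the start and never increases. It exceeds $\frac1{64}$ whenever a direction is computed. Hence
$$N_1\le1+288\nu\log(384n).$$

By Lemma 4,
$$F(S)\le F(S_0)+\frac{N_1}{36}-\frac{N_2}{18}.$$
By Lemma 2, $S_0+(S_0-S)/(112n^2)\in\operatorname{cl}\Omega$. Applying (1.4) along the segment from $S$ to this point gives
$$F(S_0)\le F(S)+\nu\log(112n^2+1).$$
Thus $N_2\le N_1/2+18\nu\log(112n^2+1)$. The iteration bound follows from Theorem 1. □

### 5.2. Approximation of analytic centers

To dispense with the knowledge of $\nu$, we solve each recentering problem by interleaving several runs from the same $S_0$. Every second iteration goes to the short-step method of Lemma 3. The remaining iterations go in turn to copies of Algorithm 4 with the parameters $1,2,4,\dots,2^{\lceil\log_2n\rceil}$. Abandoned copies are dropped, and we stop as soon as any run stops.

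**Theorem 3.** *Fix $\beta\in(0,1)$. Let $(\widehat X,\widehat S)$ be any primal-dual strictly feasible pair, let $\widehat\mu>0$, and let $\nu\ge1$ be any number for which the dual strictly feasible region $\Omega$ has a $\nu$-barrier. Algorithm 1, with the recentering just described, uses neither $\nu$ nor the barrier. It finds a primal-dual strictly feasible pair $(X,S)$ with $\|\lambda(XS)-\widehat\mu\mathbf 1\|_2\le\beta\widehat\mu$ in*
$$O\left(\min\{\sqrt n,\ \nu^2\log^7n\}\left(1+\log\frac{\widehat X\bullet\widehat S}{n\lambda_{\min}(\widehat X\widehat S)}+\left|\log\frac{\widehat X\bullet\widehat S}{n\widehat\mu}\right|\right)\right)$$
*iterations. The implied constant depends only on $\beta$.*

*Proof.* Every run keeps its iterates in $\Omega$ and stops only when $d(S;P')\le\frac14$. So the first run to stop solves the recentering problem. By Lemma 3, this happens within $O(\sqrt n)$ iterations.

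If $\nu>n$, the minimum in the statement is of order $\sqrt n$. If $\nu\le n$, one copy of Algorithm 4 has a parameter $\overline\nu\in[\nu,2\nu)$, and a $\nu$-barrier is also a $\overline\nu$-barrier. That copy receives a fraction at least of order $1/\log n$ of all iterations. By Theorem 2, some run stops within $O(\nu^2\log^7n)$ iterations.

There are $O(K)$ recentering problems by Lemma 1. By (2.4), step 3 of Algorithm 1 takes a number of iterations that depends only on $\beta$.

It remains to check the output. Let $E=E(S;P_J)$. The matrix $I+E-L_S^TP_JL_S$ is orthogonal to $\mathcal H_S$, so $X-\widehat X\in\mathcal L^\perp$. Since $\|E\|_F\le\beta<1$, the matrix $X$ is strictly feasible. Finally, $XS$ is similar to $\widehat\mu(I+E)$, which gives the proximity bound. □

The proximity condition in Theorem 3 is the condition $d_2(X,S;\widehat\mu I)\le\beta$ of [5]. Taking $\widehat\mu=\varepsilon\mu_0/2$, we obtain the corresponding improvement of [5, Corollary 1].

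**Corollary 1.** *Suppose that $\Omega$ has a $\nu$-barrier, which need not be known. Given a primal-dual strictly feasible pair $(\widehat X,\widehat S)$ and $\varepsilon\in(0,1)$, a strictly feasible pair with $X\bullet S\le\varepsilon\,\widehat X\bullet\widehat S$ can be found in*
$$O\big(\min\{\sqrt n,\ \nu^2\log^7n\}\,\log(2\rho/\varepsilon)\big)$$
*iterations.*

For example, suppose that $\Omega$ is affinely isomorphic to a section of the interior of a homogeneous cone of bounded rank. Then $O(\log^7n\,\log(2\rho/\varepsilon))$ iterations suffice, for every representation of $\Omega$ and every $m$.

No choice of targets gives such a bound for Algorithm 2 of [5]. The diagonals $w,w'$ of its consecutive targets satisfy $\sum_i(w_i'-w_i)^2/w_i\le\delta^2\min_iw_i$ with $\delta<1$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_i(w_i'-w_i)\Big|\le\frac{\delta}{\sqrt n}\sum_iw_i.$$
So on every instance that algorithm needs at least of order $\sqrt n$ iterations to halve the trace of its target.

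## 6. Conclusion

We have shown that analytic centers of an SDP can be approximated from any strictly feasible pair at a rate governed, up to logarithms, by the best barrier of the dual feasible region. The barrier enters only the analysis. There it bounds the number of weight updates and the number of search directions that fail to reduce the gap by the required factor.

The bound depends on $\nu$ through $\nu^2$, whereas a known barrier gives $\sqrt\nu$. One factor $\nu$ counts the search directions, and the other is the cost of computing each of them. We do not know whether the exponent can be lowered. We also do not improve the worst-case bound in terms of $m$ and $n$ alone, and we have not analyzed finite-precision arithmetic.
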